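\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage{setspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\cp}{\mathsf{C}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\D}[2]{\mathbb{D}\left({#1}\,\|\,{#2}\right)}

\begin{document}

\setstretch{1.15}

\title{The Query Complexity of Mutual Information for Peak-Limited Continuous-Time Gaussian Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
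\maketitle

\begin{abstract}
For a continuous-time white Gaussian channel with Lipschitz feedback and peak power $P$, we study how many evaluations of a black-box encoder a randomized algorithm needs, in the worst case, to compute the mutual information. Let $\cp=P/2$ be the capacity. For accuracy $e^{-aT}$ over a horizon $T$, we show that the exponential growth rate of this number is $(\sqrt{\cp}+\sqrt a)^2$ if $a\le\cp$ and $2(\cp+a)$ if $a\ge\cp$, as first $T$ and then the Lipschitz constant tend to infinity. The upper bound is non-asymptotic and holds for every Lipschitz constant and every message distribution. It comes from a multilevel method that runs Picard's iteration on a channel with amplified input. Under a pointwise power bound and H\"older regularity in time, a fully discrete algorithm attains the same bound. The lower bound applies to all adaptive randomized algorithms, even if the message distribution is known. It also shows that, for $a>\cp$, feedback increases exponentially the number of input waveforms that must be evaluated.
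\end{abstract}

\section{Introduction}

Fix $T,P,K>0$. We write $C[0,T]$ for the space of continuous real paths on $[0,T]$ that start at zero, and $\|\psi\|_t:=\sup_{s\le t}|\psi(s)|$. A message $\xi$, with law $\pi$ on a standard Borel space $\mathcal X$, is sent over the Gaussian channel with feedback
\begin{equation}\label{eq_channel}
Y(t)=\int_0^t f(s,\xi,Y)\,ds+W(t),\quad 0\le t\le T.
\end{equation}
Here $W$ is a standard Brownian motion independent of $\xi$, and the \emph{encoder} $f:[0,T]\times\mathcal X\times C[0,T]\to\mathbb R$ is measurable. We call the pair $(\pi,f)$ a \emph{channel}. The following conditions are understood to hold for all values of the arguments.
\begin{enumerate}
\item[\textbf{(L)}] (Lipschitz Feedback) $|f(t,x,\psi)-f(t,x,\tilde\psi)|\le K\|\psi-\tilde\psi\|_t$.
\item[\textbf{(B)}] (Peak Power) $\int_0^Tf^2(t,x,\psi)\,dt\le PT$.
\end{enumerate}
For fully discrete algorithms we replace (\textbf{B}) by a stronger condition.
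\begin{enumerate}
\item[\textbf{(H)}] (Pointwise Peak Power and Time Regularity) $f^2(t,x,\psi)\le P$, and for $s\le t$,
\[
|f(t,x,\psi)-f(s,x,\psi)|\le K\Big(\sqrt{t-s}+\sup_{s\le u\le t}|\psi(u)-\psi(s)|\Big).
\]
\end{enumerate}
Nothing is assumed about $\pi$, and only measurability is assumed about the dependence of $f$ on the message.

The mutual information $I(\xi;Y)$ is half of an integrated nonlinear filtering error, and it is at most $\cp T$, where $\cp:=P/2$ is the capacity~\cite{Duncan,KZZ}. Ng and Han~\cite{NgHan} point to its effective computation as a long-standing open problem. They show that the mutual information of the Picard iterates of (\ref{eq_channel}) converges to $I(\xi;Y)$, and they propose this as a route to a solution, particularly under (\textbf{B}). Approximation by time discretization is treated in~\cite{LiuHan}. These results do not yet give an algorithm, because each approximating quantity still contains an average over all messages inside a logarithm. In this paper we determine what the whole computation costs when the encoder is given as a black box.

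An \emph{algorithm} knows $T,P,K$ and a tolerance $\varepsilon$. It may use random numbers, draw independent copies of $\xi$, and make adaptively chosen queries of one of two kinds.
\begin{itemize}
\item A \emph{path query} at $(x,\psi)$ returns the whole input waveform $f(\cdot,x,\psi)$, together with its It\^o integral against $\psi$. One step of Picard's iteration takes one path query.
\item A \emph{point query} at $(t,x,\psi)$, with $\psi$ piecewise linear, returns the number $f(t,x,\psi)$.
\end{itemize}
The algorithm is \emph{$\varepsilon$-accurate} on a class of channels if, for each of them, its output is within $\varepsilon$ of $I(\xi;Y)$ with probability at least $3/4$. Queries are counted in the worst case. For $a>0$, put
\begin{equation}\label{eq_kappa}
\kappa(a):=\min_{0<\theta\le1}\Big\{(1+\theta)\cp+\Big(1+\frac1\theta\Big)a\Big\}
=\begin{cases}(\sqrt{\cp}+\sqrt a)^2,& a\le\cp;\\ 2(\cp+a),& a\ge\cp.\end{cases}
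\end{equation}

\begin{theorem}\label{thm_main}
For each $\theta\in(0,1]$ there is a constant $c_\theta$, depending only on $\theta$, such that 1) and 2) hold for all $T,P,K>0$ and $\varepsilon\in(0,1)$, with $\Lambda:=2+KT+PT+\log(1/\varepsilon)$.
\begin{enumerate}
\item[1)] There is an algorithm that is $\varepsilon$-accurate on all channels satisfying (\textbf{L}) and (\textbf{B}), and whose number of path queries is at most
\begin{equation}\label{eq_cost}
\Lambda^{c_\theta}\,e^{(1+\theta)\cp T}\,\varepsilon^{-1-1/\theta}.
\end{equation}
\item[2)] There is an algorithm that is $\varepsilon$-accurate on all channels satisfying (\textbf{L}) and (\textbf{H}), and whose total number of point queries, random draws and real arithmetic operations (including $\exp$ and $\log$) is at most (\ref{eq_cost}).
\end{enumerate}
Conversely:
\begin{enumerate}
\item[3)] For all $P,a,\delta>0$ there is $K$ such that, for all large $T$, every algorithm that is $e^{-aT}$-accurate on the channels satisfying (\textbf{L}) and (\textbf{H}) needs at least $e^{(\kappa(a)-\delta)T}$ path queries. Likewise, for all $P,\delta>0$ there are $K$ and $\varepsilon>0$ such that $\varepsilon$-accuracy needs at least $e^{(\cp-\delta)T}$ path queries for all large $T$. Both bounds hold already for messages that are uniform on a suitable finite set known to the algorithm.
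\end{enumerate}
\end{theorem}

Since (\textbf{H}) implies (\textbf{B}), and a path query answers a point query, the bounds match in both models.

\begin{corollary}\label{cor_exponent}
Let $N(T,K,\varepsilon)$ be the least number of queries of an $\varepsilon$-accurate algorithm, either with path queries under (\textbf{L}) and (\textbf{B}), or with point queries under (\textbf{L}) and (\textbf{H}). Then, for all $P,a>0$,
\[
\lim_{K\to\infty}\liminf_{T\to\infty}\frac{\log N(T,K,e^{-aT})}{T}
=\lim_{K\to\infty}\limsup_{T\to\infty}\frac{\log N(T,K,e^{-aT})}{T}=\kappa(a).
\]
\end{corollary}

For $a\le\cp$, the exponent $\kappa(a)$ is the rate $R>\cp$ at which Arimoto's strong converse exponent~\cite{Arimoto}, here $(\sqrt R-\sqrt{\cp})^2$, equals $a$. For $a\ge\cp$, the cost is $e^{PT}\varepsilon^{-2}$ on the exponential scale. In particular, for fixed $T,P,K$, the choice $\theta=1$ gives the Monte Carlo order $\varepsilon^{-2}$ up to logarithms, and in 2) this includes the time discretization. The lower bound concerns black-box encoders in the worst case. It does not exclude fast methods for structured inputs, such as those of~\cite{Arnold}, and we do not determine the exponent for a fixed finite $K$.

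The closest upper bounds come from Bayesian experimental design. For a fixed model whose likelihood can be evaluated exactly, nested Monte Carlo costs $O(\varepsilon^{-3})$~\cite{Rainforth}. Goda, Hironaka and Iwamoto~\cite{Goda} reduce this to $O(\varepsilon^{-2})$ by an antithetic multilevel method, with a constant that depends on moments of likelihood ratios. We use the same telescoping series, and in 2) we combine it with the multi-index idea of~\cite{MIMC}; see~\cite{Giles} for a survey. The new ingredient is to simulate the channel with its input multiplied by $1+\theta$. With this change of measure, the Arimoto-type bound on the mean of each level also bounds its $L^2$ norm.

That about $e^{\cp T}$ samples should matter at fixed accuracy is suggested by results on channel resolvability~\cite{HanVerdu}, importance sampling~\cite{ChatterjeeDiaconis} and confidence bounds for mutual information~\cite{McAllester}. For entropy under Gaussian smoothing, bounds on the sample complexity that are exponential in the dimension are given in~\cite{Goldfeld}. To our knowledge, no earlier result gives matching exponents jointly in the horizon and the accuracy. Our lower bound uses moment matching and Poissonization, as developed for support size and entropy estimation~\cite{RRSS,Valiant,Jiao,WuYang}. It also uses Bakhvalov's method of many independent local perturbations; see~\cite{Creutzig} for this method on Wiener space. Feedback enters twice. It lets the early noise select one of exponentially many independent codebooks. It also lets the encoder give up when the noise is unfavorable, which makes the upper tail of the information density as heavy as the strong converse permits. The signal for giving up resembles the rejection signal of~\cite{SchalkwijkBarron}.

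Section~\ref{sec_prelim} collects the facts we need about likelihood ratios and Picard's iteration. Theorem~\ref{thm_main} is proved in Section~\ref{sec_proof}. Section~\ref{sec_roles} shows how the answer changes if the feedback or the peak constraint is removed. Three auxiliary results are proved in the appendices.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notations}

Logarithms are natural, $\varphi(u):=u\log u$, and $h_2$ is the binary entropy function. We write $\mu_X$ for the law of $X$, $\|X\|_p$ for its $L^p$ norm, $\dtv$ for total variation distance and $\mathbb D$ for relative entropy. For a vector $v$, put $|v|_\infty:=\max_i|v_i|$. Constants $c$, $c_\theta$, and so on may change from line to line.

The It\^o integral $\int_0^Tf(t,x,\psi)\,d\psi(t)$ always means a fixed version, jointly measurable in $(x,\psi)$. When $f$ is Lipschitz in $t$, we take the Riemann--Stieltjes integral. Given $\theta\ge0$, we put
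\[
\alpha:=1+\theta,\qquad \beta:=\frac{\theta}{1+\theta}.
\]

\subsection{Likelihood Ratios and Mutual Information}

Assume (\textbf{L}) and (\textbf{B}). Then (\ref{eq_channel}) has a unique solution. By Girsanov's theorem~\cite{Liptser}, its law given $\xi=x$ has the density
\[
L(x,\psi):=\exp\Big(\int_0^Tf(t,x,\psi)\,d\psi(t)-\frac12\int_0^Tf^2(t,x,\psi)\,dt\Big)
\]
with respect to $\mu_W$. Let $L^{[\alpha]}$ be the corresponding density for the encoder $\alpha f$. Since $L^\alpha=L^{[\alpha]}\exp(\frac12\alpha\theta\int_0^Tf^2dt)$, we have
\begin{equation}\label{eq_amplify}
L^\alpha(x,\psi)\le e^{\alpha\theta\cp T}L^{[\alpha]}(x,\psi),\qquad \E L^{[\alpha]}(x,W)=1.
\end{equation}
In particular, each positive moment of $L(x,W)$ is bounded in terms of $\cp T$.

Let $\bar L(\psi):=\int L(x,\psi)\,\pi(dx)$. The \emph{information density} is $\imath:=\log(L/\bar L)$, so that $e^{\imath}$ is the density of $\mu_{\xi,Y}$ with respect to $\pi\times\mu_Y$. When the encoder is fixed, we write $I(\pi)$ for $I(\xi;Y)$. Then
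\begin{equation}\label{eq_mi}
I(\pi)=\E\varphi(L(\xi,W))-\E\varphi(\bar L(W)).
\end{equation}
The first term equals $\frac12\E\int_0^Tf^2(t,\xi,Y)\,dt$ and the second is non-negative, so $0\le I(\pi)\le\cp T$.

Suppose that $\pi=(1-\eta)\pi_0+\eta\pi_1$. Conditioning on the component from which $\xi$ is drawn and using the chain rule, we get
\begin{equation}\label{eq_mixture}
0\le I(\pi)-(1-\eta)I(\pi_0)-\eta I(\pi_1)\le h_2(\eta).
\end{equation}
Two laws at total variation distance at most $\eta<1$ have such decompositions with the same $\pi_0$. Hence
\begin{equation}\label{eq_continuity}
|I(\pi)-I(\tilde\pi)|\le\eta\,\cp T+h_2(\eta)\quad\text{whenever }\dtv(\pi,\tilde\pi)\le\eta<1.
\end{equation}

\subsection{Picard's Iteration}

Our first algorithm needs paths whose law is close to that of the amplified channel in total variation. This is the mode of convergence studied in~\cite{NgHan}. We use the following form of it, which is uniform in the message; a proof is in Appendix~\ref{app_picard}.

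\begin{proposition}\label{pp_picard}
Assume (\textbf{L}) and (\textbf{B}). Fix $x\in\mathcal X$ and $\alpha\in[1,2]$, and let $Y$ solve (\ref{eq_channel}) with message $x$ and encoder $\alpha f$. Put $Y^{(0)}\equiv0$ and
$Y^{(n)}(t):=\int_0^t\alpha f(s,x,Y^{(n-1)})\,ds+W(t)$. Then, for $n\ge1$,
\[
\dtv(\mu_{Y^{(n)}},\mu_Y)\le\sqrt{2(1+PT)}\,\frac{(2KT)^n}{(n-1)!}.
\]
\end{proposition}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

\subsection{A Series for the Mutual Information}

For $v\in(0,\infty)^{2N}$, let $\bar v'$ and $\bar v''$ be the averages of the first and the last $N$ coordinates, let $\bar v:=(\bar v'+\bar v'')/2$, and define
\[
\Delta(v):=\tfrac12\varphi(\bar v')+\tfrac12\varphi(\bar v'')-\varphi(\bar v)\ge0.
\]
Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, independent of $W$. For $j\ge0$ and $N=2^j$, put
\[
\mathbf L(\psi):=(L(\xi_i,\psi))_{i\le2N},\qquad d_j:=\E\Delta(\mathbf L(W)).
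\]
The sum of the $d_j$ telescopes:
\begin{equation}\label{eq_partial}
\sum_{j<J}d_j=\E\varphi(L(\xi,W))-\E\varphi\Big(2^{-J}\sum_{i\le2^J}L(\xi_i,W)\Big).
\end{equation}
The last average converges almost surely to $\bar L(W)$ and is bounded in every $L^p$, $p<\infty$. So (\ref{eq_mi}) gives
\begin{equation}\label{eq_series}
I(\xi;Y)=\sum_{j\ge0}d_j.
\end{equation}

For $\sigma\in\{\pm1\}^N$, let $v^\sigma$ be obtained from $v$ by exchanging $v_i$ and $v_{N+i}$ whenever $\sigma_i=-1$. The following lemma is proved in Appendix~\ref{app_swap}.

\begin{lemma}\label{lemma_swap}
Let $v,w\in(0,\infty)^{2N}$ be fixed and let $\sigma$ be uniformly distributed. Then
\[
\|\Delta(v^\sigma)\|_2\le\frac{2|v|_\infty}{N},\qquad
\|\Delta(v^\sigma)-\Delta(w^\sigma)\|_2\le\frac{4\,(|v|_\infty\vee|w|_\infty)}{N}\,|\log v-\log w|_\infty .
\]
\end{lemma}

Both algorithms allocate their samples according to the next lemma, which is a standard multilevel computation.

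\begin{lemma}\label{lemma_allocate}
Let $0<\beta\le1/2$, $G\ge1$ and $0<\varepsilon<1$. Suppose that $I=\sum_{j,l\ge0}\E Z_{j,l}$, where
\[
\|Z_{j,l}\|_2\le G(1+j+l)2^{-\beta(j+l)},
\]
and that an independent copy of $Z_{j,l}$ costs $2^{j+l}$ units. Then $I$ can be estimated with root mean square error at most $\varepsilon/3$ at a cost of at most $c_\beta(G/\varepsilon)^{1/\beta}(\log(3G/\varepsilon))^{c_\beta}$ units.
\end{lemma}

\begin{proof}
For $m=j+l$, put $s_m:=G(1+m)2^{-\beta m}$, $e_m:=\varepsilon/(6(1+m)^3)$ and $n_m:=\lfloor2s_m^2/e_m^2\rfloor$. Estimate $\E Z_{j,l}$ by the average of $n_m$ copies, or by zero if $n_m=0$. In either case the root mean square error is at most $e_m$, so the total error is at most $\sum_m(1+m)e_m\le\varepsilon/3$.

Let $m_*$ be the largest $m$ with $n_m\ge1$. Then $2^{\beta m_*}\le9(1+m_*)^4G/\varepsilon$, and hence $m_*\le c_\beta\log(3G/\varepsilon)$. The cost is
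\[
\sum_{m\le m_*}(1+m)2^mn_m\le72(1+m_*)^{10}(G/\varepsilon)^2\,2^{(1-2\beta)m_*},
\]
and the claim follows from $2+(1-2\beta)/\beta=1/\beta$.
\end{proof}

\subsection{Proof of 1)}\label{sec_one}

Fix $\theta\in(0,1]$, so that $0<\beta\le1/2$. For $N=2^j$, define a random variable $Z_j$ as follows. Draw $\xi_1,\dots,\xi_{2N}$, choose one of them uniformly, and let $Y$ be the output when this message is sent with the encoder $\alpha f$. Given the $2N$ messages, $Y$ has the density
\[
q(\psi):=\frac1{2N}\sum_{i\le2N}L^{[\alpha]}(\xi_i,\psi)
\]
with respect to $\mu_W$. Put $Z_j:=\Delta(\mathbf L(Y))/q(Y)$. Once $Y$ is available, $Z_j$ is computed with $2N$ path queries. We have
\[
\E Z_j=d_j,\qquad \E Z_j^2=\E\big[\Delta^2(\mathbf L(W))/q(W)\big].
\]
By (\ref{eq_amplify}) and $1/\alpha=1-\beta$,
\begin{equation}\label{eq_max}
|\mathbf L|_\infty\le e^{\theta\cp T}(2Nq)^{1-\beta}.
\end{equation}
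Exchanging $\xi_i$ and $\xi_{N+i}$ preserves the joint law of the messages and changes neither $q$ nor $|\mathbf L|_\infty$. We may therefore average over all such exchanges and apply Lemma~\ref{lemma_swap}:
\[
\E Z_j^2\le\frac4{N^2}\E\Big[\frac{|\mathbf L(W)|_\infty^2}{q(W)}\Big]\le16\,e^{2\theta\cp T}N^{-2\beta}\,\E\big[q(W)^{1-2\beta}\big].
\]
Since $\E q(W)=1$ and $0\le1-2\beta\le1$, Jensen's inequality gives
\begin{equation}\label{eq_level}
\|Z_j\|_2\le4e^{\theta\cp T}2^{-\beta j}.
\end{equation}

Apply Lemma~\ref{lemma_allocate} to (\ref{eq_series}) with $G=4e^{\theta\cp T}$, $Z_{j,0}=Z_j$, and $Z_{j,l}=0$ for $l\ge1$. Since $\theta/\beta=1+\theta$ and $1/\beta=1+1/\theta$, the cost is bounded as in (\ref{eq_cost}). By Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/9$.

It remains to produce the paths $Y$. There are at most $e^{c_\theta\Lambda}$ of them. Replace each one by its $n$-th Picard iterate, which takes $n$ path queries. By Proposition~\ref{pp_picard}, if $n$ is a sufficiently large multiple of $\Lambda$, depending only on $\theta$, the joint law of all messages and paths changes by at most $1/8$ in total variation. The failure probability is then at most $1/9+1/8<1/4$, and the extra factor in the cost is absorbed in $\Lambda^{c_\theta}$. \qed

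\subsection{Proof of 2)}

Assume (\textbf{L}) and (\textbf{H}). For $l\ge0$, let $h=T2^{-l}$, let $\psi_l$ be the piecewise linear interpolation of $\psi$ at the multiples of $h$, and put
\[
f_l(t,x,\psi):=f(h\lfloor t/h\rfloor,x,\psi_l).
\]
The encoder $f_l$ satisfies (\textbf{L}) and (\textbf{B}). Its densities $L_l$ and $L_l^{[\alpha]}$ depend only on the values of $\psi$ on the grid, and they are computed with $2^l$ point queries. The output of the encoder $\alpha f_l$ can be simulated exactly, one Gaussian increment at a time, on this grid or on the next finer one.

Let $\osc(h)$ be the modulus of continuity of $W$ on $[0,T]$. Along $W$ we have $|f-f_l|\le K(\sqrt h+2\osc(h))$. The Gaussian tail bound on each of the $2^l$ cells gives $\|\osc(h)\|_p\le c\sqrt{h(l+p)}$ for $p\ge2$. We use the Burkholder--Davis--Gundy inequality, whose constant is $O(\sqrt p)$, and the bound $|f^2-f_l^2|\le2\sqrt P|f-f_l|$. Uniformly in $x$, they yield
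\begin{equation}\label{eq_loglik}
\|\log L(x,W)-\log L_l(x,W)\|_p\le c\,KT(1+\sqrt{PT})\,(l+p)\,2^{-l/2}.
\end{equation}

Let $Z_{j,0}$ be the variable $Z_j$ of Section~\ref{sec_one} for the encoder $f_0$. For $l\ge1$ and $N=2^j$, draw $\xi_1,\dots,\xi_{2N}$, choose one of them uniformly, and send it with $\alpha f_l$ or $\alpha f_{l-1}$, each with probability $1/2$. The output $Y$ has the density
\[
q:=\frac1{4N}\sum_{i\le2N}\big(L_l^{[\alpha]}(\xi_i,\cdot)+L_{l-1}^{[\alpha]}(\xi_i,\cdot)\big).
\]
With $\mathbf L_l:=(L_l(\xi_i,\cdot))_{i\le2N}$, put
\[
Z_{j,l}:=\frac{\Delta(\mathbf L_l(Y))-\Delta(\mathbf L_{l-1}(Y))}{q(Y)}.
\]
One copy of $Z_{j,l}$ takes $O(2^{j+l})$ point queries, draws and operations.

Let $V:=|\log\mathbf L_l(W)-\log\mathbf L_{l-1}(W)|_\infty$. As in (\ref{eq_max}), both $|\mathbf L_l|_\infty$ and $|\mathbf L_{l-1}|_\infty$ are at most $e^{\theta\cp T}(4Nq)^{1-\beta}$. Exchanges of messages leave $V$ and $q$ unchanged. So the second bound of Lemma~\ref{lemma_swap}, followed by H\"older's inequality, gives
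\[
\E Z_{j,l}^2\le256\,e^{2\theta\cp T}N^{-2\beta}\,\E\big[V^2q(W)^{1-2\beta}\big]\le256\,e^{2\theta\cp T}N^{-2\beta}\,\|V\|_{1/\beta}^2 .
\]
Take $p=j+1/\beta$. The variable $V$ is a maximum of $2N$ terms and $(2N)^{1/p}\le2$. Hence (\ref{eq_loglik}) gives
\[
\|V\|_{1/\beta}\le\|V\|_p\le c_\theta KT(1+\sqrt{PT})(1+j+l)2^{-l/2}.
\]
Since $\beta\le1/2$, this and (\ref{eq_level}) show that the moment bound of Lemma~\ref{lemma_allocate} holds with $G=c_\theta\Lambda^2e^{\theta\cp T}$. In particular, $\sum_{j,l}\E Z_{j,l}$ converges absolutely.

For fixed $j$, (\ref{eq_loglik}) shows that $\mathbf L_l(W)\to\mathbf L(W)$ in probability, and (\ref{eq_amplify}) gives uniform moment bounds. Thus $\sum_l\E Z_{j,l}=\lim_l\E\Delta(\mathbf L_l(W))=d_j$. By (\ref{eq_series}), the double series sums to $I(\xi;Y)$, and Lemma~\ref{lemma_allocate} with Chebyshev's inequality completes the proof. \qed

\subsection{Proof of 3)}

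We first describe two random codebooks that are hard to tell apart. Let $\nu$ be a law on a finite set, and let $m\ge2$ and $k\ge1$ be integers. For $b\in\{0,1\}$, let $U^{(b)}-1$ have the binomial distribution with parameters $(m,1/2)$, conditioned to have parity $b$. Take independent $X_1,\dots,X_k$ with law $\nu$ and, independently, $k$ independent copies $U_1,\dots,U_k$ of $U^{(b)}$. Let $\Pi_b$ be the distribution of the random message law
\begin{equation}\label{eq_prior}
p:=\frac{\sum_{i\le k}U_i\delta_{X_i}}{\sum_{i\le k}U_i},
\end{equation}
and write $\E_b$ for the corresponding expectation. The following lemma is proved in Appendix~\ref{app_priors}.

\begin{lemma}\label{lemma_priors}
\begin{enumerate}
\item[(a)] There is $c_m>0$ such that, for every encoder satisfying (\textbf{L}) and (\textbf{B}),
\[
\E_1I(p)-\E_0I(p)\ge c_m\p\big(\imath(\xi,Y)\ge\log k\big)-\frac{1+2\cp T}{\sqrt k},
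\]
where the probability and $\imath$ refer to the message law $\nu$.
\item[(b)] Draw $p$ from $\Pi_b$ and then $n$ independent samples from $p$. The laws of the resulting sequence for $b=0$ and $b=1$ are at total variation distance at most $k(2n/k)^m+2e^{-n/4}$.
\end{enumerate}
\end{lemma}

The proof of 3) now takes four steps.

\paragraph{Step 1.} We construct an encoder whose information density has a heavy upper tail.

\begin{lemma}\label{lemma_tail}
Let $P,\delta>0$ and $\theta\in[0,1]$. There are $\tau,K_0>0$ such that the following holds for every large multiple $T$ of $\tau$. There is an encoder $g$ on the message set $\{\pm1\}^{T/\tau}$ such that $g^2\le P$, $g$ satisfies (\textbf{L}) with constant $K_0$, $g$ is $K_0$-Lipschitz in $t$ and vanishes at $t=0$ and $t=T$, and, for a uniform message,
\[
\p\Big(\imath(\xi,Y)\ge\big((1+\theta)^2\cp-\delta\big)T\Big)\ge\tfrac14e^{-\theta^2\cp T}.
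\]
\end{lemma}

\begin{proof}
Let $\eta>0$ be small, and put $\tau:=\eta/(5P)$, $d:=T/\tau$ and $A:=(1-\eta)\sqrt P$. Fix a $\tau$-periodic Lipschitz function $\rho$ with mean $A$ such that $0\le\rho\le\sqrt P$ and $\rho(0)=0$. For a message $x\in\{\pm1\}^d$ and a path $\psi$ with increments $y_j:=\psi(j\tau)-\psi((j-1)\tau)$, define
\[
D_j:=\max_{0\le i\le j}\Big(\alpha Ai\tau-\sum_{r\le i}x_ry_r\Big),\qquad
\lambda_j:=\min\Big\{1,\Big(\frac{D_j}{\eta T}-1\Big)^+\Big\}.
\]
On the $j$-th slot $[(j-1)\tau,j\tau]$, put
\[
g(t,x,\psi):=\rho(t)u_j,\qquad u_j:=(1-\lambda_{j-1})x_j+\lambda_{j-1}\in[-1,1].
\]
Thus the encoder sends the bits of $x$ as long as the output looks as if they had been amplified by $\alpha$. Once the deficit $D_j$ is large, it gives up and sends the symbol $1$ until the end.

Each $D_j$ is $2d$-Lipschitz in $\psi$, so $g$ satisfies (\textbf{L}) with constant $4\sqrt P/(\eta\tau)$. Since $\rho$ vanishes at the ends of the slots, $g$ is Lipschitz in $t$ with the constant of $\rho$. In the channel, $y_j=A\tau u_j+w_j$, where the $w_j$ are independent $N(0,\tau)$ variables, independent of the message. Let $\nu$ be the uniform law on $\{\pm1\}^d$, and define
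\[
F:=\Big\{\psi:\max_{j\le d}|\psi(j\tau)|\le\eta T,\ \sum_{j\le d}y_j^2\le(1+\eta)T\Big\},\qquad
E:=\{(x,\psi):\psi\in F,\ D_d\le\eta T\}.
\]
We prove three estimates for large $T$. In them, $c$ depends only on $P$.

First,
\begin{equation}\label{eq_tail1}
\mu_{\xi,Y}(E)\ge\tfrac12e^{-\theta^2\cp T}.
\end{equation}
On $E$ every $\lambda_j$ vanishes. So on $E$ the law of $(x,y_1,\dots,y_d)$ agrees with the law $Q_1$ under which $x\sim\nu$ and $y_j=A\tau x_j+w_j$. Let $Q_\alpha$ be the law under which $x\sim\nu$ and $y_j=\alpha A\tau x_j+w_j$. Under $Q_\alpha$, the $x_jy_j$ are i.i.d.\ with mean $\alpha A\tau$. The $y_j$ are i.i.d.\ and centered, with second moment $\tau(1+\alpha^2A^2\tau)<\tau(1+\eta)$. Hence $Q_\alpha(E)\to1$, by Kolmogorov's inequality and the law of large numbers. Also, under $Q_\alpha$,
\[
\log\frac{dQ_\alpha}{dQ_1}=\frac{\theta^2A^2T}{2}+\theta A\sum_jx_jw_j.
\]
Since $A^2<P$, this is at most $\theta^2\cp T$ with probability tending to one. This proves (\ref{eq_tail1}).

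Second,
\begin{equation}\label{eq_tail2}
\mu_Y(F)\le e^{-\theta^2\cp T+c\eta T}.
\end{equation}
Let $J$ be the first $j$ with $D_j>2\eta T$, and let $J=d+1$ if there is none. Since $D_{J-1}\le2\eta T$ and $x_ru_r\le1$,
\[
\sum_{r<J}x_rw_r\ge\theta A(J-1)\tau-2\eta T.
\]
If $J\le d$, then $u_r=1$ for all $r>J$. On $\{Y\in F\}$ this forces
\[
-\sum_{r>J}w_r\ge A(d-J)\tau-2\eta T.
\]
Because $\theta\le1$, it follows that on $\{Y\in F\}$ at least one of the $d+1$ variables $\sum_{r<j}x_rw_r-\sum_{r>j}w_r$, $1\le j\le d+1$, is at least $\theta A(T-\tau)-4\eta T$. Each of them is a centered Gaussian variable of variance at most $T$. A union bound gives (\ref{eq_tail2}).

Third, $(x,\psi)\in E$ implies $\sum_jx_jy_j\ge(\alpha A-\eta)T$. So Hoeffding's inequality shows that, for each $\psi\in F$,
\begin{equation}\label{eq_tail3}
\nu\{x:(x,\psi)\in E\}\le\exp\Big(-\frac{(\alpha A-\eta)^2T}{2(1+\eta)}\Big)\le e^{-\alpha^2\cp T+c\eta T}.
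\end{equation}

Let $R:=\alpha^2\cp-\delta$. By (\ref{eq_tail2}) and (\ref{eq_tail3}),
\[
\mu_{\xi,Y}(E\cap\{\imath<RT\})\le e^{RT}(\nu\times\mu_Y)(E)\le e^{-\theta^2\cp T-(\delta-2c\eta)T}.
\]
Choosing $\eta<\delta/(3c)$ and comparing with (\ref{eq_tail1}) proves the lemma.
\end{proof}

\paragraph{Step 2.} We place many independent codebooks in a single channel.

Fix $P,a>0$, $\theta\in[0,1]$ and a small $\eta>0$. Let $s=s(T)$ be an integer with $5\le s\le3aT$, and put $S:=2^s$ and $T_0:=s\eta$. Take $\tau$ and $K_0$ from Lemma~\ref{lemma_tail}, applied with $\delta=\eta$. Let $T_1$ be the largest multiple of $\tau$ not exceeding $T-T_0$. Let $g$ be the encoder of that lemma for the horizon $T_1$, and let $\nu$ be the uniform law on its message set.

For a path $\psi$, let $z_1,\dots,z_s$ be its increments over the first $s$ intervals of length $\eta$. Define a label and a gain by
\[
\omega(\psi):=(\operatorname{sgn}z_i)_{i\le s}\in\{\pm1\}^s,\qquad \chi(\psi):=\min\big\{1,\min_i|z_i|/\zeta\big\}.
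\]
Here $\operatorname{sgn}0:=1$, and $\zeta>0$ is chosen so that $\p(|W(\eta)|\ge\zeta)\ge e^{-\eta}$. Under $\mu_W$, the label is uniform and independent of the gain, and $\p(\chi=1)\ge e^{-\eta s}$.

Let $\xi$ be uniform on $\{1,\dots,M\}$, where $M$ is chosen below. Given a table $(X_{\omega,u})$ of messages for $g$, with rows $\omega\in\{\pm1\}^s$ and columns $u\le M$, define
\begin{equation}\label{eq_hard}
f(t,u,\psi):=\chi(\psi)\,g\big(t-T_0,\ X_{\omega(\psi),u},\ \psi(T_0+\cdot)-\psi(T_0)\big)
\end{equation}
for $T_0\le t\le T_0+T_1$, and $f:=0$ at all other times.

This encoder satisfies (\textbf{L}) and (\textbf{H}) with a constant $K$ that is independent of $T$ and of the table. Indeed, $\chi$ is $(2/\zeta)$-Lipschitz, which gives (\textbf{L}) for two paths with the same label. If $\psi$ and $\tilde\psi$ have different labels, then some increment changes sign, and so $\chi(\psi)+\chi(\tilde\psi)\le2\|\psi-\tilde\psi\|_{T_0}/\zeta$. This gives (\textbf{L}) in the remaining case. Finally, $f^2\le P$ and $f$ is $K_0$-Lipschitz in $t$, which gives (\textbf{H}).

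For a law $p$ on the message set of $g$, let $I_\lambda(p)$ be the mutual information for the encoder $\lambda g$, and let $\bar I(p)$ be the average of $I_\lambda(p)$ over the law of $\lambda=\chi(W)$. The output of (\ref{eq_hard}) up to time $T_0$ is pure noise. Conditioning on it, we obtain
\begin{equation}\label{eq_average}
I(\xi;Y)=\frac1S\sum_\omega\bar I(\hat p_\omega),\qquad \hat p_\omega:=\frac1M\sum_{u\le M}\delta_{X_{\omega,u}}.
\end{equation}

Now put
\[
k:=\big\lfloor e^{(\alpha^2\cp-\eta)T_1}\big\rfloor,\qquad n:=\lfloor k^{1-\eta}\rfloor .
\]
Since $\log S=O(T)$ and $\log k$ is of order $T$, we can fix $m$, independently of $T$, so large that
\begin{equation}\label{eq_close}
S\big(k(2n/k)^m+2e^{-n/4}\big)\to0\quad\text{as }T\to\infty.
\end{equation}
Choose the table at random, with independent rows. For row $\omega$, toss a fair bit $b_\omega$, draw $p_\omega$ from $\Pi_{b_\omega}$, and fill the row with independent samples from $p_\omega$.

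Let $\gamma:=\E_1\bar I(p)-\E_0\bar I(p)$. Apply Lemma~\ref{lemma_priors}(a) to each encoder $\lambda g$. For $\lambda<1$ discard the non-negative probability term, and for $\lambda=1$ use Lemma~\ref{lemma_tail}. This gives
\[
\gamma\ge\tfrac14c_me^{-\theta^2\cp T-\eta s}-O(T/\sqrt k).
\]
We have $\alpha^2/2-\theta^2\ge1/2$. So, if $\eta$ is small enough in terms of $P$ and $a$, then for large $T$,
\begin{equation}\label{eq_gap}
\gamma\ge\tfrac18c_me^{-\theta^2\cp T-\eta s}\quad\text{and}\quad T/\sqrt k=o(\gamma).
\end{equation}

Changing one pair $(U_i,X_i)$ in (\ref{eq_prior}) moves $p$ by at most $(m+1)/k$ in total variation. By (\ref{eq_continuity}) and the Efron--Stein inequality, $\bar I(p)$ has variance $O(T^2/k)$ under each $\Pi_b$. Also, $\bar I(\hat p_\omega)\to\bar I(p_\omega)$ in $L^1$ as $M\to\infty$, again by (\ref{eq_continuity}). Taking $M=M(T)$ large enough, we conclude from (\ref{eq_average}) and (\ref{eq_gap}) that
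\begin{equation}\label{eq_bits}
\E\Big|I(\xi;Y)-\E_0\bar I(p)-\frac\gamma S\sum_\omega b_\omega\Big|=O\Big(\frac{T}{\sqrt{kS}}\Big)=o\Big(\frac{\gamma}{\sqrt S}\Big).
\end{equation}

\paragraph{Step 3.} We show that, for large $T$, accuracy
\begin{equation}\label{eq_accuracy}
\varepsilon\le\frac{\gamma}{100\sqrt S}
\end{equation}
requires more than $Sn/2$ path queries.

Suppose that an $\varepsilon$-accurate algorithm makes at most $Sn/2$ queries, and run it on the random channel of Step 2. By (\ref{eq_bits}), a fixed affine function $\hat b$ of its output satisfies
\begin{equation}\label{eq_success}
\p\Big(\Big|\hat b-\sum_\omega b_\omega\Big|\le\frac{\sqrt S}{50}\Big)\ge\frac34-o(1).
\end{equation}

Copies of $\xi$ carry no information about the table. The answer to a query at $(u,\psi)$ is determined by $\psi$ and the single entry $X_{\omega(\psi),u}$, so we may reveal that entry instead. Given $p_\omega$, the entries of row $\omega$ are i.i.d. Hence the joint law of $\hat b$ and the bits is unchanged if the new entries requested from each row are supplied in order from an i.i.d.\ sequence with law $p_\omega$.

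Modify this experiment as follows. In each row, draw the first $n$ terms from their law under $b_\omega=0$, whatever the value of $b_\omega$. Draw the later terms from their true conditional law given $b_\omega$ and the first $n$ terms. By Lemma~\ref{lemma_priors}(b) and (\ref{eq_close}), this changes the joint law of the bits and the sequences by $o(1)$ in total variation. So (\ref{eq_success}) still holds.

In the modified experiment, reveal the first $n$ terms of every row at the start. When the algorithm requests term $n+1$ of a row, \emph{open} that row by revealing its bit and all its terms. At most $S/2$ rows are opened. The rows are independent, and their first $n$ terms are independent of their bits. Hence, given everything revealed and the random numbers of the algorithm, the bits of the unopened rows are independent and fair. Their sum takes any given value with probability at most $\sqrt{2/S}$. Since $S\ge32$, the probability in (\ref{eq_success}) is at most
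\[
\Big(\frac{\sqrt S}{25}+1\Big)\sqrt{\frac2S}<\frac13 .
\]
This is a contradiction.

\paragraph{Step 4.} It remains to choose the parameters. For large $T$ we have $\log n\ge(\alpha^2\cp-O(\eta))T$, where the implied constant depends only on $P$ and $a$.

For the first assertion of 3), take $\theta\in(0,1]$ with $\theta^2\cp<a$, and put
\[
s:=\Big\lfloor\frac{(1-\eta)(a-\theta^2\cp)}{\eta+\frac12\log2}\,T\Big\rfloor .
\]
For large $T$ we have $5\le s\le3aT$, and (\ref{eq_gap}) shows that $\varepsilon=e^{-aT}$ satisfies (\ref{eq_accuracy}). By Step 3, the number of queries is at least
\[
\exp\Big(\big(2(a-\theta^2\cp)+(1+\theta)^2\cp-O(\eta)\big)T\Big).
\]
If $a>\cp$, the choice $\theta=1$ gives the exponent $2(\cp+a)-O(\eta)$. If $a\le\cp$, the exponent tends to $(\sqrt{\cp}+\sqrt a)^2-O(\eta)$ as $\theta\uparrow\sqrt{a/\cp}$. In both cases, suitable $\theta$ and $\eta$ make it exceed $\kappa(a)-\delta$.

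For the second assertion, apply Steps 2 and 3 with $a=1$, $\theta=0$ and $s=5$. By (\ref{eq_gap}), $\gamma$ is bounded below independently of $T$, so (\ref{eq_accuracy}) holds for a fixed $\varepsilon>0$. The number of queries is then at least $e^{(\cp-O(\eta))T}$. This completes the proof of Theorem~\ref{thm_main}. \qed

\begin{remark}
The restriction $\theta\le1$, which causes the change of formula at $a=\cp$, arises in the two halves of the proof for different reasons. In (\ref{eq_level}) it makes $q^{1-2\beta}$ concave. In (\ref{eq_tail2}) it makes concealing the signal for giving up at least as costly for the noise as imitating the amplification.
\end{remark}

\section{The Roles of Feedback and of the Peak Constraint}\label{sec_roles}

Feedback does not increase the capacity of (\ref{eq_channel})~\cite{KZZ}. It can, however, increase the cost of computing the mutual information by an exponential factor.

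\begin{theorem}\label{thm_nofeedback}
Fix $P,a>0$. On the channels that satisfy (\textbf{B}) and whose encoder does not depend on $\psi$, accuracy $e^{-aT}$ can be attained with
\[
\exp\Big(\max\big\{2a,(\sqrt{\cp}+\sqrt a)^2\big\}\,T+o(T)\Big)
\]
path queries. For $a>\cp$, this exponent is strictly smaller than $\kappa(a)$.
\end{theorem}

\begin{proof}
Draw $N=2^J$ messages and query each of them once. Without feedback, this determines $I(\hat\pi)$, where $\hat\pi$ is their empirical law. Output $I(\hat\pi)$.

By (\ref{eq_partial}) and (\ref{eq_series}), $I(\pi)-\E I(\hat\pi)=\sum_{j\ge J}d_j$. The bound (\ref{eq_max}) holds for every $\theta>0$. Together with Lemma~\ref{lemma_swap} and $\E q(W)^{1-\beta}\le1$, it gives $d_j\le4e^{\theta\cp T}2^{-\beta j}$. So the bias is at most $c_\theta e^{\theta\cp T}N^{-\beta}$. By (\ref{eq_continuity}) and the Efron--Stein inequality, the standard deviation is at most $c(1+\cp T+\log N)/\sqrt N$. With $\theta=\sqrt{a/\cp}$, both are $o(e^{-aT})$ for a suitable $N$ of the stated size. Finally, $(\sqrt{\cp}+\sqrt a)^2<2(\cp+a)$ when $a\ne\cp$.
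\end{proof}

\begin{remark}
If (\textbf{B}) is weakened to the average power constraint $\E\int_0^Tf^2dt\le PT$, then no finite number $n$ of queries gives accuracy $\varepsilon<\cp T/2$, even without feedback. Take an integer $r>4n$ and a message uniform on $rk$ points. Compare $f\equiv0$ with the encoder that assigns orthogonal signals of energy $rPT$ to a random set of $k$ messages, and zero to the others. The algorithm sees a non-zero signal with probability at most $n/r<1/4$. By (\ref{eq_mi}) and the law of large numbers, the mutual information of the $k$ orthogonal signals alone tends to $r\cp T$ as $k\to\infty$. So by (\ref{eq_mixture}), the mutual information of the second channel exceeds $2\varepsilon$ for large $k$, while that of the first is zero.
\end{remark}

\section*{Appendices}
\appendix

\section{Proof of Proposition~\ref{pp_picard}}\label{app_picard}

Put $u(t):=\alpha f(t,x,Y^{(n-1)})-\alpha f(t,x,Y^{(n)})$ and $\tilde W:=W+\int_0^\cdot u\,dt$. Then $Y^{(n)}$ solves the equation for $Y$ with $\tilde W$ in place of $W$. By (\textbf{B}), $\int_0^Tu^2dt$ is bounded. So Girsanov's theorem gives a measure $\tilde{\mathbb P}$ under which $\tilde W$ is a Brownian motion. By uniqueness, $Y^{(n)}$ has the law $\mu_Y$ under $\tilde{\mathbb P}$. The data processing inequality yields
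\[
\D{\mu_{Y^{(n)}}}{\mu_Y}\le\D{\mathbb P}{\tilde{\mathbb P}}=\frac12\E\int_0^Tu^2dt\le2K^2T\,\E\|Y^{(n)}-Y^{(n-1)}\|_T^2 .
\]
Iterating (\textbf{L}) gives
\[
\|Y^{(n)}-Y^{(n-1)}\|_T\le\frac{(2KT)^{n-1}}{(n-1)!}\|Y^{(1)}\|_T .
\]
By Doob's inequality and (\textbf{B}), $\E\|Y^{(1)}\|_T^2\le8T(1+PT)$. The claim now follows from Pinsker's inequality. \qed

\section{Proof of Lemma~\ref{lemma_swap}}\label{app_swap}

For $u\in\mathbb R^{2N}$, put $R(u):=\sum_{i\le N}\sigma_i(u_i-u_{N+i})$. The fourth moment of a sum with random signs is at most three times the square of its variance, so
\begin{equation}\label{eq_khintchine}
\|R(u)\|_4^2\le4\sum_{i\le2N}u_i^2 .
\end{equation}
Let $u$ have positive coordinates, and put $z:=R(u)/\sum_iu_i\in(-1,1)$. The two half-averages of $u^\sigma$ are $\bar u(1+z)$ and $\bar u(1-z)$. Using $\log(1\pm z)\le\pm z$, we get
\[
\Delta(u^\sigma)=\frac{\bar u}2\big((1+z)\log(1+z)+(1-z)\log(1-z)\big)\le\bar uz^2 .
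\]
By (\ref{eq_khintchine}),
\begin{equation}\label{eq_z}
\|\bar uz^2\|_2=\frac{\|R(u)\|_4^2}{2N\sum_iu_i}\le\frac{2|u|_\infty}N .
\end{equation}
This proves the first bound.

For the second, let $e_i:=\log v_i-\log w_i$ and $u_i(t):=w_i^{1-t}v_i^t$ for $0\le t\le1$. Then $\dot u_i=e_iu_i$ and $|u|_\infty\le|v|_\infty\vee|w|_\infty$. Let $a_+$ and $a_-$ be the two half-averages of $\dot u^\sigma$. They satisfy $|a_\pm|\le|e|_\infty\bar u(1\pm z)$ and $a_+-a_-=R(\dot u)/N$. Differentiating,
\[
\frac d{dt}\Delta(u^\sigma)=\frac12\big(a_+\log(1+z)+a_-\log(1-z)\big).
\]
From $z/(1+z)\le\log(1+z)\le z$ we get $(1+z)|\log(1+z)-z|\le z^2$, and the same holds for $-z$. Therefore
\[
\Big|\frac d{dt}\Delta(u^\sigma)\Big|\le\frac{|R(u)R(\dot u)|}{2N\sum_iu_i}+|e|_\infty\,\bar uz^2 .
\]
By the Cauchy--Schwarz inequality, (\ref{eq_khintchine}) and (\ref{eq_z}), each term on the right has $L^2$ norm at most $2|e|_\infty|u|_\infty/N$. Integrating over $t$ completes the proof. \qed

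\section{Proof of Lemma~\ref{lemma_priors}}\label{app_priors}

For every function $H$,
\begin{equation}\label{eq_difference}
\E H(U^{(0)})-\E H(U^{(1)})=2^{1-m}\sum_{j=0}^m(-1)^j\binom mjH(1+j).
\end{equation}
Since $m\ge2$, both variables have the mean $\mu:=1+m/2$. They take values in $[1,m+1]$, so their variances are at most $\mu^2$.

\begin{proof}[Proof of (a)]
Let $\mu_Y$ be the output law for the message law $\nu$, and put $r:=e^{\imath}$. Thus $r(x,\cdot)$ is the density with respect to $\mu_Y$ of the output given the message $x$, and $\int r(x,\psi)\,\nu(dx)=1$. Define
\[
Z:=\frac1{k\mu}\sum_{i\le k}U_i,\qquad V(\psi):=\frac1{k\mu}\sum_{i\le k}U_i\,r(X_i,\psi).
\]
The output density for the message law $p$ is $V/Z$, and so
\[
Z\,I(p)=\frac1{k\mu}\sum_{i\le k}U_i\int\varphi(r(X_i,\cdot))\,d\mu_Y-\int\varphi(V)\,d\mu_Y+\varphi(Z).
\]
The first term has expectation $I(\nu)$ for both values of $b$. Since $\E_bZ=1$ and $\Var Z\le1/k$, we have $0\le\E_b\varphi(Z)\le1/k$ and $|\E_b[(Z-1)I(p)]|\le\cp T/\sqrt k$. Hence
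\begin{equation}\label{eq_reduce}
\E_1I(p)-\E_0I(p)\ge\int\big(\E_0\varphi(V)-\E_1\varphi(V)\big)\,d\mu_Y-\frac{1+2\cp T}{\sqrt k}.
\end{equation}

Fix $\psi$ and write $r=r(X_1,\psi)$, so that $\E r=1$ and $\E_bV=1$. We use the identity
\[
\varphi(v)=\int_0^\infty\big(e^{-sv}-1+v(1-e^{-s})\big)\frac{ds}{s^2}.
\]
It holds because both sides vanish at $v=0$ and $v=1$ and have second derivative $1/v$. With $G_b(s):=\E\exp(-sU^{(b)}r/(k\mu))$, where $U^{(b)}$ is independent of $r$, it gives
\[
\E_0\varphi(V)-\E_1\varphi(V)=\int_0^\infty\big(G_0(s)^k-G_1(s)^k\big)\frac{ds}{s^2}.
\]
By (\ref{eq_difference}), with $t:=sr/(k\mu)$,
\[
G_0(s)-G_1(s)=2^{1-m}\E\big[e^{-t}(1-e^{-t})^m\big]\ge0 .
\]
Jensen's inequality gives $G_1(s)\ge e^{-s/k}$. Hence $G_0^k-G_1^k\ge ke^{-s}(G_0-G_1)$. Changing the variable of integration from $s$ to $t$, we obtain
\[
\E_0\varphi(V)-\E_1\varphi(V)\ge\frac{2^{1-m}}\mu\E\Big[r\int_0^\infty e^{-k\mu t/r}e^{-t}(1-e^{-t})^m\frac{dt}{t^2}\Big]\ge c_m\E\big[r\mathbf 1_{\{r\ge k\}}\big],
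\]
where
\[
c_m:=\frac{2^{1-m}}\mu\int_0^\infty e^{-(\mu+1)t}(1-e^{-t})^m\frac{dt}{t^2}>0 .
\]
The integral of $\E[r\mathbf 1_{\{r\ge k\}}]$ against $\mu_Y$ is $\p(\imath(\xi,Y)\ge\log k)$. Substituting into (\ref{eq_reduce}) proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $t:=2n/k$. Given the pairs $(U_i,X_i)$, take an i.i.d.\ sequence of indices with probabilities proportional to the $U_i$, and an independent length with law $\Poi(t\sum_iU_i)$. The first $n$ indices, mapped through $i\mapsto X_i$, form the sample in the statement. Since $U_i\ge1$, the length is less than $n$ with probability at most $e^{-n/4}$, by Chernoff's bound.

Let $n_i$ be the number of occurrences of $i$ up to the random length. The $n_i$ are i.i.d., independent of the $X_i$, and have the mixed Poisson law $\E\Poi(tU^{(b)})$. Given these counts, the order of the indices is uniform for both values of $b$. By (\ref{eq_difference}), the difference of the two mixed Poisson laws is the signed measure
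\[
2^{1-m}\Poi(t)*\big(\delta_0-\Poi(t)\big)^{*m}.
\]
Its $\ell^1$ norm is at most $2^{1-m}(2t)^m=2t^m$. So the two laws of $(n_1,\dots,n_k)$ are at total variation distance at most $kt^m$. Adding, for each value of $b$, the probability that the length is less than $n$ proves (b).
\end{proof}

\end{document}
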